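# ON AN EXACTLY BAYESIAN RECURSIVE ESTIMATOR OF THE MIXING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

SUMMARY. Newton's recursion approximates the Bayes estimate of a mixing distribution under a Dirichlet process prior. I show that a randomized form of the recursion, run on data resampled with replacement, has the posterior as its exact stationary law whenever the marginal likelihood is positive and finite. A step reads at most one observation, imputes its random effect and gives that value a Beta weight. There is no Metropolis correction and no record of allocations. The result extends to several random effects per unit and, under an integrability condition, to power posteriors defined by a population that can only be sampled. Time averages converge when the chain starts at a draw from the prior. For bounded likelihoods with a logarithmic moment, all admissible starting points are forgotten. For the ordinary posterior, the stationary Monte Carlo error of the estimate is bounded in terms of that of a standard Metropolis sampler, uniformly over sampling models and data.

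*AMS subject classification.* Primary 62G05, 65C05; secondary 60J05.

*Keywords and phrases.* Predictive recursion, Dirichlet process mixture, Feigin–Tweedie chain, exact subsampling, regeneration.

## 1. Bayes Estimation in Mixture Models

Suppose that each sampling unit carries $k$ unobserved random effects, drawn independently from an unknown distribution $F$ on a Polish space $\Phi$. Given these, the unit yields an observation with known density $p(x|\phi_1,\ldots,\phi_k)$, jointly measurable in its arguments. The marginal density is

$$c(x,F)=\int p(x|\phi_1,\ldots,\phi_k)\,F(d\phi_1)\cdots F(d\phi_k). \tag{1}$$

Two examples from Newton (2002) show the scope.

1. In the thumbtack experiment $k=1$, and $x$ is binomial with success probability $\phi$. This is an ordinary nonparametric mixture.

2. In the microarray experiment a gene supplies two measurements, which share one scale parameter or have two independent ones. The density of the pair is quadratic in $F$.

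Let $\mathcal D$ be the Dirichlet process prior with mass $\alpha>0$ and centre $H$. For a distribution $Q$ on the sample space and a number $\beta>0$, put

$$\Pi(dF)\propto L(F)\,\mathcal D(dF),\qquad L(F)=\exp\left\{\beta\int\log c(x,F)\,Q(dx)\right\}. \tag{2}$$

In the *sample case*, $Q$ is the empirical distribution of $x_1,\ldots,x_n$ and $\beta=n$, so $\Pi$ is the posterior. Other choices give power posteriors. The problem is to compute $\Pi$ and the Bayes estimate $\bar F=\int F\,\Pi(dF)$. I assume throughout:

**(A)** $\log c(\cdot,F)$ is $Q$-integrable for $\mathcal D$-almost every $F$, and $\int L\,d\mathcal D<\infty$.

One may first divide $p(x|\cdot)$ by a positive function of $x$. In the sample case (A) says only that the marginal likelihood is positive and finite; see Lemma 2.

The recursion of Newton and Zhang (1999) and Newton (2002) reproduces $\bar F$ when $n=k=1$, and generally not for larger samples. Newton (2002, §4.3) proposed removing its dependence on the order of the data by feeding it a long resample, and found that it then approximates the nonparametric maximum likelihood estimator. Later work has justified the recursion as a consistent estimator (Tokdar, Martin and Ghosh, 2009) and as the predictive rule of a different, asymptotically exchangeable model (Fortini and Petrone, 2020). I ask whether the resampled recursion can be made to return the Bayes estimate that it was designed to approximate.

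The usual exact samplers either store a latent value for every unit or impute all of them at each iteration (Escobar, 1994; Doss, 1994; Neal, 2000). Stochastic gradient samplers for Dirichlet models work with subsamples but are approximate (Patterson and Teh, 2013). Baker *et al.* (2018) removed their discretization error and treated Dirichlet process mixtures, but subsampling still inflates the variance, by their Corollary 4.2. Exact subsampling methods exist for parametric targets. They use bounds on the likelihood terms (Maclaurin and Adams, 2014) or on their gradients (Bierkens, Fearnhead and Roberts, 2019). I know of no earlier exact sampler for the infinite-dimensional law (2) that sees only independent draws from $Q$, one at a time.

Such a sampler is defined in §2. In §3 I prove exactness and convergence, and show that its weights are forced. In §4 I compare its Monte Carlo error with that of two standard samplers, and §5 returns to the examples.

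## 2. Imputed Recursion

For $k=1$, Newton's update with observation $x$ and weight $w$ is

$$F(d\phi)\ \longmapsto\ (1-w)F(d\phi)+w\,\frac{p(x|\phi)F(d\phi)}{c(x,F)}. \tag{3}$$

I replace the posterior in (3) by one draw from it, let the prior take part in the resampling, and use random weights that do not decrease.

Put $\theta=\alpha+k\beta$. Call $F$ *admissible* if $0<c(x,F)<\infty$ for $Q$-almost every $x$. From an admissible $F_{t-1}$, generate $Y_t$ in one of two ways.

* *Prior step*, with probability $\alpha/\theta$. Draw $Y_t$ from $H$.
* *Data step*, otherwise. Draw $X_t$ from $Q$. Draw $(\phi_1,\ldots,\phi_k)$ from the law proportional to $p(X_t|\phi_1,\ldots,\phi_k)\prod_jF_{t-1}(d\phi_j)$, and let $Y_t$ be a uniformly chosen coordinate.

With an independent weight $W_t\sim\mathrm{Beta}(1,\theta)$, set

$$F_t=(1-W_t)F_{t-1}+W_t\,\delta_{Y_t}. \tag{4}$$

I make three comments before the analysis.

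1. *Antecedents*: For $k=1$, the mean of a data step given $F_{t-1}$, $X_t$ and $W_t$ is exactly (3). The imputed value is the auxiliary variable in the proof of Newton's Lemma 1, now fed back into the estimate. Sequential learning from imputed labels goes back to Agrawala (1970). With independent and identically distributed $Y_t$, (4) is the chain of Feigin and Tweedie (1989), whose stationary law is a single Dirichlet process. Favaro, Guglielmi and Walker (2012) generalized that chain and related it to Newton's algorithm. Here the law of $Y_t$ depends on $F_{t-1}$, and this dependence produces the factor $L$.

2. *Why one observation suffices*: In the sample case, the Gibbs sampler of Doss (1994) imputes all the random effects and then draws $F$ from a Dirichlet process. Replace the second draw by one Feigin–Tweedie step. That step consults at most one imputed value, so the others need never be generated. For general $Q$ and $\beta$ there is no such finite list of random effects, and a different argument is needed.

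3. *Evaluation*: On a grid, the state is one probability vector and a step with $k=1$ costs as much as (3). On a continuum, the state is the starting measure together with a growing list of atoms. If $p\le1$, the imputation can be made by proposing from $F_{t-1}$ and accepting with probability $p$, so no integral is computed. In either case the algorithm need not know which unit it has drawn, or whether it has met that unit before.

## 3. Stationary Theory

THEOREM 1 *Under (A), $\Pi$ is invariant for (4). The stationary chain is ergodic, and in it $Y_t$ has law $\bar F$. If $F_0$ is drawn from the prior, then for every $\Pi$-integrable $h$,*

$$\frac1T\sum_{t=1}^Th(F_t)\longrightarrow\int h\,d\Pi\quad\text{almost surely.}$$

I use standard facts about the Dirichlet process (Ferguson, 1973; Sethuraman, 1994). First, $\mathcal D$ is the law of

$$\sum_{j\ge1}V_j\prod_{l<j}(1-V_l)\,\delta_{Z_j}, \tag{5}$$

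where the $V_j\sim\mathrm{Beta}(1,\alpha)$ and $Z_j\sim H$ are all independent. Second, let $F\sim\mathcal D$, $V\sim\mathrm{Beta}(1,\alpha)$ and $Z\sim H$ be independent. Given $Z$, the measure $(1-V)F+V\delta_Z$ is a Dirichlet process with parameter $\alpha H+\delta_Z$. Conjugacy then gives, for measurable $g\ge0$,

$$E\int g(F,y)\,F(dy)=E\,g\big((1-V)F+V\delta_Z,\,Z\big). \tag{6}$$

Write $F^{y,s}=e^{-s}F+(1-e^{-s})\delta_y$, so that $(F^{y,s})^{y,u}=F^{y,s+u}$. Invariance rests on the fact that the directional derivatives of $\log L$ toward point masses are bounded below. No upper bound is needed. The following lemma is stated for any target with this property.

LEMMA 1 *Let $\gamma>0$ and $\theta=\alpha+\gamma$. Let $L(F)$ and $D(F,y)$ be nonnegative and measurable, with $\int L\,d\mathcal D<\infty$. Assume that $L(F)>0$ and $\int D(F,y)F(dy)=1$ for $\mathcal D$-almost every $F$, and that for $\mathcal D\times H$-almost every $(F,y)$,*

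$$L(F^{y,s})=L(F)\exp\left[\gamma\int_0^s\{D(F^{y,u},y)-1\}\,du\right],\qquad s\ge0. \tag{7}$$

*Draw $F$ from $\Pi\propto L\mathcal D$, then $Y$ from $\{\alpha H(dy)+\gamma D(F,y)F(dy)\}/\theta$, and independently $W\sim\mathrm{Beta}(1,\theta)$. If $F'=(1-W)F+W\delta_Y$, then $(F',Y)$ has law $\Pi(dF')F'(dy)$.*

The calculation is akin to the solution of models of gene expression with exponential bursts and feedback (Friedman, Cai and Xie, 2006; see Herbach, 2018, for multivariate models).

PROOF OF LEMMA 1: Normalize $L$ to have prior mean one. Below, $E_0$ refers to independent $F\sim\mathcal D$ and $Z\sim H$. Put $\lambda(s)=e^{\gamma s}L(F^{Z,s})$. Almost surely this function is nondecreasing, by (7), and finite for almost every $s$, by (6). It is therefore finite and locally absolutely continuous, with

$$\lambda'(s)=\gamma e^{\gamma s}L(F^{Z,s})D(F^{Z,s},Z).$$

The variables $-\log(1-W)$ and $-\log(1-V)$ are exponential with rates $\theta$ and $\alpha$. For $g\ge0$, the component $\alpha H/\theta$ of the law of $Y$ contributes to $Eg(F',Y)$ the amount

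$$\alpha E_0\int_0^\infty e^{-\theta t}\lambda(0)\,g(F^{Z,t},Z)\,dt.$$

By (6), the other component contributes

$$\begin{aligned}
&\gamma E_0\int\!\!\int_0^\infty e^{-\theta u}L(F)D(F,y)\,g(F^{y,u},y)\,du\,F(dy)\\
&\qquad=\alpha E_0\int_0^\infty\!\!\int_0^\infty e^{-\theta(s+u)}\lambda'(s)\,g(F^{Z,s+u},Z)\,du\,ds\\
&\qquad=\alpha E_0\int_0^\infty e^{-\theta t}\{\lambda(t)-\lambda(0)\}\,g(F^{Z,t},Z)\,dt.
\end{aligned}$$

The sum is $E_0\int_0^\infty\alpha e^{-\alpha t}L(F^{Z,t})g(F^{Z,t},Z)\,dt$. By (6) again, this equals $E_0\{L(F)\int g(F,y)F(dy)\}$. □

PROOF OF THEOREM 1: In (1), replace the $j$th copy of $F$ by $\delta_y$ and average over $j$. Call the result $q(x,F,y)$. In a data step from an admissible $F$, the law of $Y_t$ is $D(F,y)F(dy)$, where

$$D(F,y)=\int\frac{q(x,F,y)}{c(x,F)}\,Q(dx).$$

By (A) and (6), for almost every $(F,y)$ the measure $F$ is admissible, and so is $F^{y,s}$ for almost every $s$. Hence for $Q$-almost every $x$,

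$$e^{ks}c(x,F^{y,s})=c\big(x,F+(e^s-1)\delta_y\big)$$

is a polynomial in $e^s-1$ with finite nonnegative coefficients and positive constant term. Its logarithmic derivative in $s$ is $k\,q(x,F^{y,s},y)/c(x,F^{y,s})\ge0$. Integrating in $s$ and $x$, Tonelli's theorem gives (7) with $\gamma=k\beta$. Lemma 1 now yields invariance and the law of $Y_t$.

For ergodicity, let $g$ be bounded with $g(F_1)=g(F_0)$ almost surely in the stationary chain. Prior steps have positive probability, $\Pi$ and $\mathcal D$ have the same null sets, and so do the two Beta laws. Thus $g((1-V)F+V\delta_Z)=g(F)$ almost surely for the variables in (6). Evaluated at (5), $g$ is therefore a shift-invariant function of the independent and identically distributed pairs $(V_j,Z_j)$, and so is almost surely constant. Birkhoff's theorem gives convergence from $\Pi$-almost every start, and hence from $\mathcal D$-almost every start. □

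The next lemma justifies the description of (A) in the sample case and will also supply a rate.

LEMMA 2 *If $\int c(x,F)\,\mathcal D(dF)>0$, then $\int c(x,F)^{-\eta}\,\mathcal D(dF)<\infty$ for some $\eta>0$.*

PROOF OF LEMMA 2: Use (5). There are $\kappa>0$ and indices $j_1,\ldots,j_k$ in $\{1,\ldots,k\}$, possibly tied, such that $p(x|Z_{j_1},\ldots,Z_{j_k})>\kappa$ with positive probability. Try the same pattern in successive blocks of $k$ indices, and let $J$ be the number of the first block that succeeds. Then $J$ is geometric and independent of the $V_j$, and

$$c(x,F)\ge\kappa\prod_{j\le kJ}\{V_j(1-V_j)\}^k.$$

The claim follows because $E\{V_1(1-V_1)\}^{-k\eta}\to1$ as $\eta\to0$. □

To treat arbitrary starting points I use a stronger condition.

**(B)** $p\le1$, and $\iint-\log c(x,F)\,\mathcal D(dF)\,Q(dx)<\infty$.

In the sample case, Lemma 2 shows that (B) holds after rescaling whenever each $p(x_i|\cdot)$ is bounded and the marginal likelihood is positive. Newton (2002) asked when two copies of his recursion, driven by the same data, approach each other. For (4), the copies can be made to impute identical values from some time on.

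THEOREM 2 *Assume (B).*

*(a) The chains from all admissible starts can be driven by common random numbers so that their values $Y_t$ agree for $t>\tau$. The time $\tau$ is almost surely finite and does not depend on the starts.*

*(b) From any admissible start, the law of $Y_t$ is within $\Pr(\tau\ge t)$ of $\bar F$ in total variation, and the law of $F_t$ converges weakly to $\Pi$. For each Borel set $A$, $T^{-1}\sum_{t\le T}F_t(A)\to\bar F(A)$ almost surely. No other law on admissible measures is invariant.*

*(c) If $Q$ has finite support, $\tau$ has a finite exponential moment.*

*(d) An exact draw from $\bar F$ can be generated with an almost surely finite number of draws from $Q$.*

The proof uses regeneration in the manner of Comets, Fernández and Ferrari (2002). Part (d) is coupling from the past (Propp and Wilson, 1996).

PROOF OF THEOREM 2: Let $\xi_t$, $t\in\mathbb Z$, be independent and identically distributed. The independent components of $\xi_t$ are $W_t$, $X_t$, the indicator $\epsilon_t$ of a prior step, a draw $Z_t$ from $H$, and a sequence of uniform variables. A prior step sets $Y_t=Z_t$. Put

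$$R_{s,t}=\prod_{l=s+1}^t(1-W_l),\qquad v_{t,j}=W_jR_{j,t}.$$

A chain started at time $s$ satisfies

$$F_t=R_{s,t}F_s+\sum_{j=s+1}^tv_{t,j}\delta_{Y_j}. \tag{8}$$

To sample from $F_{t-1}$, walk back through $j=t-1,t-2,\ldots$, stopping at $j$ with probability $W_j$. Return $Y_j$ if $j>s$, and otherwise a fresh draw from $F_s$. This is the auxiliary chain of Newton and Zhang (1999) read backwards. A *trial* consists of $k$ independent walks, and is accepted if a further uniform variable falls below the value of $p(X_t|\cdot)$ at the returned points. A data step takes a random coordinate of the first accepted trial. All these choices use the uniforms in $\xi_t$.

Call a trial *sure* if all its walks stop at indices with $\epsilon_j=1$ and it passes the acceptance test at the corresponding $Z_j$. Let $\Lambda_t$ be the largest lag $t-j$ reached in the trials up to and including the first sure one. Set $\Lambda_t=0$ if $\epsilon_t=1$. The sequence $\Lambda_t$ is stationary and depends only on $\xi$. The event $\{t-\Lambda_t>s\}$ is determined by $\xi_{s+1},\ldots,\xi_t$. By induction on $t$, on the event

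$$C_s=\{t-\Lambda_t>s\text{ for all }t>s\}$$

every chain started at or before $s$ produces the same values $Y_t$, $t>s$.

To bound $\Lambda_t$, let $K_t=\sum_{j\le t}v_{t,j}\epsilon_j\delta_{Z_j}$. Move the missing mass to an extra point $\dagger$. By (5), the result is a Dirichlet process with parameter $\alpha H+k\beta\delta_\dagger$. So $K_t$ has the law of $UF$, for independent $U\sim\mathrm{Beta}(\alpha,k\beta)$ and $F\sim\mathcal D$.

Given $X_t$ and $(\xi_j)_{j<t}$, the trials at time $t$ are independent. Each is sure with probability $c_t=c(X_t,K_{t-1})$, and reaches a lag above $l$ with probability at most $kR_{t-1-l,t-1}$. Summing over trials, the conditional probability of $\{\Lambda_t>l\}$ is at most $kR_{t-1-l,t-1}/c_t$. With $\rho=E(1-W_t)=\theta/(\theta+1)$, this gives

$$\Pr(\Lambda_t>l)\le k\rho^{l/2}+\Pr(c_t<\rho^{l/2}). \tag{9}$$

Since $c_t$ has the law of $U^kc(X,F)$ with $X\sim Q$ independent, (B) gives $E(-\log c_t)<\infty$. Thus (9) is summable in $l$.

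Choose $m$ with $\sum_{t>m}\Pr(\Lambda_t\ge t)<1/2$. Resetting $\epsilon_1,\ldots,\epsilon_m$ to one leaves the walks unchanged and keeps sure trials sure. It increases no $\Lambda_t$, and it makes $\Lambda_1=\cdots=\Lambda_m=0$. Hence

$$\Pr(C_0)\ge\tfrac12(\alpha/\theta)^m>0.$$

Let $s_0=0$, and let $s_{i+1}$ be the first $t>s_i$ with $t-\Lambda_t\le s_i$. These are stopping times. While they remain finite, their increments are independent copies of $s_1$, which is infinite with probability $\Pr(C_0)$. Let $\tau$ be the last finite $s_i$. Then $C_\tau$ occurs, which proves (a).

For (b), couple the chain with one started from an independent draw from $\Pi$. By (8), their total variation distance at time $t\ge\tau$ is at most $R_{\tau,t}$, which tends to zero almost surely. The convergence statements follow from Theorem 1, and they imply uniqueness.

For (c), Lemma 2 gives $c_t$ a negative moment, so (9) decays geometrically. So does $\Pr(s_1=t)\le\Pr(\Lambda_t\ge t)$. For small $\eta>0$ we therefore have $\zeta=E(e^{\eta s_1};s_1<\infty)<1$, and $Ee^{\eta\tau}\le\sum_{i\ge0}\zeta^i<\infty$.

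For (d), generate $\xi_0,\xi_{-1},\ldots$ until the first $m\ge1$ such that $t-\Lambda_t>-m$ for all $-m<t\le0$. Each check almost surely takes finitely many trials. The search ends because, by the ergodic theorem, some $C_{-m}$ occurs. All chains started at or before $-m$ have the same $Y_0$, which can be computed from the variables generated. Comparison with chains started from $\Pi$ at times tending to $-\infty$ shows that this value has law $\bar F$. □

Neither the choice of weights nor the imputation can be dispensed with, even on two points.

THEOREM 3 *Consider the sample case with $k=1$, $\Phi=\{0,1\}$, $H$ uniform, and fixed $\alpha$ and $n\ge1$. Modify (4) so that prior steps have probability $r$ and the independent weights have a law $\nu$ on $(0,1)$. The posterior is invariant for all sampling models and samples only if $r=\alpha/\theta$ and $\nu=\mathrm{Beta}(1,\theta)$. If data steps use (3) instead, no pair $(r,\nu)$ has this property.*

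PROOF OF THEOREM 3: Let $\phi$ be observed without error, with all $x_i=1$. The two kinds of data step then coincide. Under the posterior, $u=F(\{0\})$ is $\mathrm{Beta}(a,b)$ with $a=\alpha/2$ and $b=a+n$. A step sends $u$ to $u+W(I-u)$, where $I$ is an independent Bernoulli variable with mean $r/2$. Equality of means forces $r=\alpha/\theta$. Equality of $m$th moments gives

$$\sum_{j=1}^m\binom mjE(W^j)\,E\{u^{m-j}(I-u)^j\}=0.$$

In terms of rising factorials, the coefficient of $E(W^m)$ is

$$\frac{ab}{\theta\,(\theta)_m}\{(b+1)_{m-1}+(-1)^m(a+1)_{m-1}\},$$

which is positive for $m\ge2$. So all the ratios $E(W^m)/E(W)$ are determined. They determine the size-biased form of $\nu$, and hence $\nu$, which by Theorem 1 must be $\mathrm{Beta}(1,\theta)$.

Now let $p(x|\phi)$ be free of $\phi$. The update (3) does nothing, so prior steps alone must preserve the posterior variance $1/\{4(\alpha+1)\}$ of $u$. With $\mathrm{Beta}(1,\theta)$ weights their stationary variance is $1/\{4(\theta+1)\}$, a contradiction. □

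## 4. Monte Carlo Error

The constants in Theorem 2 may be very poor. It is more informative to compare (4) with samplers that use the whole vector $\phi=(\phi_1,\ldots,\phi_{kn})$ of random effects. This section concerns the sample case.

Put $\mu_\phi=\alpha H+\sum_j\delta_{\phi_j}$, a measure of mass $\theta$. Under the joint posterior, $F$ given $\phi$ is a Dirichlet process with parameter $\mu_\phi$. The law of $\phi$ is the Pólya urn law reweighted by the complete likelihood $\ell(\phi)$, the product of the $n$ sampling densities (Antoniak, 1974).

The *Metropolis sampler* chooses $j$ uniformly, proposes a new $\phi_j$ from $(\mu_\phi-\delta_{\phi_j})/(\theta-1)$, and accepts according to the ratio of the values of $\ell$. For $k=1$ it is Algorithm 6 of Neal (2000) with a random scan. The *Gibbs sampler* draws all of $\phi$ given $F$, then $F$ given $\phi$. Both are reversible, the first as a chain in $\phi$ and the second as a chain in $F$. Write $\sigma_M^2$ and $\sigma_G^2$ for their asymptotic variances per iteration, possibly infinite. For the stationary recursion put

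$$s_T^2(h)=\frac1{T+1}\mathrm{Var}\sum_{t=1}^Th(F_t).$$

THEOREM 4 *Consider the sample case under (A), and let $T\ge1$.*

*(a) Let $\psi$ be bounded, $h(F)=\int\psi\,dF$ and $u(\phi)=E(h|\phi)$. Then*

$$s_T(h)\le2\left[\frac\theta{\theta-1}\{\sigma_M^2(u)+\mathrm{Var}\,u\}\right]^{1/2}+2\{\mathrm{Var}_{\bar F}\,\psi\}^{1/2}.$$

*(b) Let $\Phi$ be finite and $a=\min_y\alpha H(\{y\})>0$. For every bounded $h$,*

$$s_T^2(h)\le2\theta(1+1/a)\{\sigma_G^2(h)+\mathrm{Var}\,h\}.$$

The constants involve neither the sampling model nor the observed values. The last term in (a) is twice the standard deviation of a single draw of $\psi$ under $\bar F$. Such a term is needed: with error-free observations $u$ is constant, while $s_T^2(h)\to(2\theta+1)(\theta+1)^{-1}\mathrm{Var}_{\bar F}\,\psi$. In (b), the factor $\theta=\alpha+kn$ should be set against the $kn$ values imputed in one Gibbs iteration.

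Let $P$ be the transition operator of (4), and let

$$\mathcal E(g)=\langle g,(I-P)g\rangle=\tfrac12E\{g(F_1)-g(F_0)\}^2$$

be its Dirichlet form in $L^2(\Pi)$. Define $\mathcal E_M$ and $\mathcal E_G$ likewise. For a reversible chain, the spectral theorem and the Cauchy–Schwarz inequality give

$$\mathrm{Cov}(u,v)^2\le\tfrac12\{\sigma_\bullet^2(u)+\mathrm{Var}\,u\}\,\mathcal E_\bullet(v),\qquad \bullet=M,G, \tag{10}$$

whenever $\sigma_\bullet^2(u)$ is finite. I need a converse that does not assume reversibility. Bounds of this kind are familiar (Komorowski, Landim and Olla, 2012), and I include a proof to fix the constant.

LEMMA 3 *If $h$ is bounded and $\mathrm{Cov}(h,g)^2\le B\,\mathcal E(g)$ for all bounded $g$, then $s_T^2(h)\le2B$.*

PROOF OF LEMMA 3: Centre $h$. Put $g_m=\sum_{0\le j<m}P^jh$ and $S=\sum_{m=1}^T\langle h,g_m\rangle$. The variance of the sum is $2S-T\|h\|^2$. From $g_{m+1}=h+Pg_m$,

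$$\langle h,g_m\rangle=\mathcal E(g_m)+\tfrac12\big(\|g_{m+1}\|^2-\|g_m\|^2-\|P^mh\|^2\big).$$

Sum over $0\le m\le T$, using $\mathcal E(g_m)\ge2\langle h,g_m\rangle-B$ for $m\ge1$. This gives $S\le TB+(T+1)\|h\|^2/2$, so the variance is at most $2TB+\|h\|^2$. Finally, $\|h\|^4\le B\mathcal E(h)\le2B\|h\|^2$. □

PROOF OF THEOREM 4: Draw $(F,\phi)$ from the joint posterior, then $Y$ from $\mu_\phi/\theta$, and put $F'=(1-W)F+W\delta_Y$ with an independent $W\sim\mathrm{Beta}(1,\theta)$. Given $F$, the value $Y$ has the law prescribed in §2. So $(F,F')$ is one stationary step of (4).

(a) Let $\bar g(\mu)$ be the mean of $g$ under the Dirichlet process with parameter $\mu$, and put $v(\phi)=\bar g(\mu_\phi)$. Given $(\phi,Y)$, the measures $F$ and $F'$ are Dirichlet processes with parameters $\mu_\phi$ and $\mu_\phi+\delta_Y$. With $\Delta(\phi,y)=\bar g(\mu_\phi+\delta_y)-\bar g(\mu_\phi)$, Jensen's inequality gives

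$$E\Delta(\phi,Y)^2\le2\mathcal E(g).$$

Let $\phi^*$ be $\phi$ with its $j$th coordinate replaced by $y$. Since $\mu_\phi+\delta_y=\mu_{\phi^*}+\delta_{\phi_j}$,

$$\{v(\phi^*)-v(\phi)\}^2\le2\Delta(\phi,y)^2+2\Delta(\phi^*,\phi_j)^2.$$

By detailed balance for each $j$, the two terms have the same integral over accepted moves. The proposal law is at most $\theta/(\theta-1)$ times $\mu_\phi/\theta$. Bounding the acceptance probability by one,

$$\mathcal E_M(v)\le\frac{2\theta}{\theta-1}E\Delta(\phi,Y)^2\le\frac{4\theta}{\theta-1}\mathcal E(g). \tag{11}$$

Next apply (6) with $\mu_\phi$ in place of $\alpha H$. It gives

$$E\,\mathrm{Cov}(h,g|\phi)=E[\psi(Y)\{g(F')-g(F)\}].$$

The increment has mean zero and $Y\sim\bar F$, so the right side is at most $\{2\mathcal E(g)\mathrm{Var}_{\bar F}\,\psi\}^{1/2}$ in absolute value. Now

$$\mathrm{Cov}(h,g)=\mathrm{Cov}(u,v)+E\,\mathrm{Cov}(h,g|\phi).$$

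Bound the first term by (10) and (11), and apply Lemma 3.

(b) Condition on $\phi$, and put $a_y=\mu_\phi(\{y\})\ge a$. Represent $F$ by normalizing independent $\mathrm{Gamma}(a_y)$ variables $G_y$. Then $F'$ is obtained by adding an independent standard exponential variable $\varepsilon$ to $G_Y$ and normalizing again.

For $G\sim\mathrm{Gamma}(b)$, the self-adjoint operator $f\mapsto E[E\{f(G)|G+\varepsilon\}|G]$ sends $G^m$ to $\{b/(b+m)\}G^m$ plus terms of lower degree. Polynomials are dense, so its eigenvalues are $b/(b+m)$, $m\ge0$. It follows that

$$E\{f(G+\varepsilon)-f(G)\}^2\ge E\,\mathrm{Var}\{f(G)|G+\varepsilon\}\ge\frac{\mathrm{Var}\,f(G)}{b+1}.$$

Apply this to each coordinate with the others fixed, and write $\mathrm{Var}_y$ for variance over $G_y$ alone. By the Efron–Stein inequality,

$$E[\{g(F')-g(F)\}^2|\phi]\ge\sum_y\frac{a_y}{\theta(a_y+1)}E(\mathrm{Var}_y\,g\,|\phi)\ge\frac{a}{\theta(a+1)}\mathrm{Var}(g|\phi).$$

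Since $\mathcal E_G(g)=E\,\mathrm{Var}(g|\phi)$, we obtain $\mathcal E_G\le2\theta(1+1/a)\mathcal E$. Use (10) and Lemma 3. □

These bounds count observations read rather than arithmetic operations. They do not assert that any of the three chains mixes rapidly, and I report no numerical comparison.

## 5. Examples

5.1. *Thumbtacks and the Bayes Density.* Take the binomial model with $n=320$, uniform $H$ and $\alpha=1$. The weights are $\mathrm{Beta}(1,321)$, and on average one step in 321 draws a uniform value. Theorem 2 applies from the uniform initial guess, so the law of $Y_t$ approaches the Bayes estimate geometrically in total variation.

The iterates have atoms, but a smooth estimate can be recovered. In any sample case with $k=1$ satisfying (A), put

$$r(F,y)=\int_0^1\prod_{i=1}^n\left\{1-v+v\,\frac{p(x_i|y)}{c(x_i,F)}\right\}\alpha(1-v)^{\alpha-1}\,dv.$$

The product has the form obtained by passing once through the data with (3), except that the denominators are frozen at $F$. It equals $L((1-v)F+v\delta_y)/L(F)$. Hence (6) gives

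$$\frac{d\bar F}{dH}(y)=\int r(F,y)\,\Pi(dF).$$

Start the chain at a prior draw. By Theorem 1 and Fubini's theorem, almost surely $T^{-1}\sum_{t\le T}r(F_t,y)$ converges to this density for $H$-almost every $y$, and its integral converges to one. Scheffé's lemma gives almost sure convergence in $L^1(H)$. Unlike a step of the chain, each evaluation of $r$ uses the whole sample.

5.2. *Several Unknown Distributions and the Microarray Model.* Suppose that $F^{(1)},\ldots,F^{(m)}$ have independent Dirichlet process priors with parameters $\alpha_lH_l$ on disjoint spaces, and that the $j$th random effect of a unit comes from $F^{(l(j))}$. Let $\Phi$ be the union of the spaces and $\alpha H=\sum_l\alpha_lH_l$. Set $p=0$ unless every coordinate lies in its proper space.

Under $\mathcal D$ we have $F=\sum_l\omega_lF^{(l)}$, with $\omega$ independent of the $F^{(l)}$. The function (1) is the density of the intended model multiplied by $\prod_j\omega_{l(j)}$. So $\Pi$ factorizes, and the normalized restrictions of $F$ have the intended joint posterior.

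For a gene with measurements $x=(u,v)$, let $g(\cdot|\phi)$ be the Gamma density with known shape and rate $e^\phi$. If a fraction $\pi$ of the genes is differentially expressed, the density of $x$ is

$$(1-\pi)\int g(u|\phi)g(v|\phi)\,F^{(1)}(d\phi)+\pi\int g(u|\phi)\,F^{(1)}(d\phi)\int g(v|\phi)\,F^{(1)}(d\phi).$$

Newton (2002) ran his recursion under the first component alone and held $\pi$ fixed. Give $\pi$ a Beta prior and take $k=3$, with two draws from $F^{(1)}$ and one indicator of differential expression. The second draw is ignored when the indicator is zero. For each gene the sampling density is bounded, and it is positive when the coordinates lie in their proper spaces. Theorems 1, 2 and 4(a) therefore apply, and the recursion samples the joint posterior of $(F^{(1)},\pi)$ one gene at a time.

5.3. *Other Latent Structures.* The same device covers models in which independent units are generated by a bounded number of draws from probability vectors with independent Dirichlet priors. Attach to a unit one draw from each vector for each place where it might be used, and let $p$ ignore the unused draws. This includes categorical latent class models, finite hidden Markov models for independent sequences of bounded length, and latent Dirichlet allocation, which is the main application in Patterson and Teh (2013).

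A data step requires an exact draw of the latent variables of one unit. This is routine in the first two models and may be costly in the third. The unused draws also enlarge $\theta$. Given the exact draw, (4) has the posterior as its stationary law, with batches of size one and weights that never decrease.

## References

Agrawala, A.K. (1970). Learning with a probabilistic teacher. *IEEE Trans. Inform. Theory*, **16**, 373-379.

Antoniak, C.E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.*, **2**, 1152-1174.

Baker, J., Fearnhead, P., Fox, E.B. and Nemeth, C. (2018). Large-scale stochastic sampling from the probability simplex. *Adv. Neural Inf. Process. Syst.*, **31**. arXiv:1806.07137.

Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, **47**, 1288-1320.

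Comets, F., Fernández, R. and Ferrari, P.A. (2002). Processes with long memory: regenerative construction and perfect simulation. *Ann. Appl. Probab.*, **12**, 921-943.

Doss, H. (1994). Bayesian nonparametric estimation for incomplete data via successive substitution sampling. *Ann. Statist.*, **22**, 1763-1786.

Escobar, M.D. (1994). Estimating normal means with a Dirichlet process prior. *J. Amer. Statist. Assoc.*, **89**, 268-277.

Favaro, S., Guglielmi, A. and Walker, S.G. (2012). A class of measure-valued Markov chains and Bayesian nonparametrics. *Bernoulli*, **18**, 1002-1030.

Feigin, P.D. and Tweedie, R.L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.*, **105**, 579-585.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, **1**, 209-230.

Fortini, S. and Petrone, S. (2020). Quasi-Bayes properties of a procedure for sequential learning in mixture models. *J. Roy. Statist. Soc. Ser. B*, **82**, 1087-1114.

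Friedman, N., Cai, L. and Xie, X.S. (2006). Linking stochastic dynamics to population distribution: an analytical framework of gene expression. *Phys. Rev. Lett.*, **97**, 168302.

Herbach, U. (2018). *Modélisation stochastique de l'expression des gènes et inférence de réseaux de régulation.* Doctoral thesis, Université de Lyon.

Komorowski, T., Landim, C. and Olla, S. (2012). *Fluctuations in Markov Processes.* Springer, Heidelberg.

Maclaurin, D. and Adams, R.P. (2014). Firefly Monte Carlo: exact MCMC with subsets of data. *Proc. 30th Conf. Uncertainty in Artificial Intelligence*.

Neal, R.M. (2000). Markov chain sampling methods for Dirichlet process mixture models. *J. Comput. Graph. Statist.*, **9**, 249-265.

Newton, M.A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā Ser. A*, **64**, 306-322.

Newton, M.A. and Zhang, Y. (1999). A recursive algorithm for nonparametric analysis with missing data. *Biometrika*, **86**, 15-26.

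Patterson, S. and Teh, Y.W. (2013). Stochastic gradient Riemannian Langevin dynamics on the probability simplex. *Adv. Neural Inf. Process. Syst.*, **26**.

Propp, J.G. and Wilson, D.B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms*, **9**, 223-252.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica*, **4**, 639-650.

Tokdar, S.T., Martin, R. and Ghosh, J.K. (2009). Consistency of a recursive estimate of mixing distributions. *Ann. Statist.*, **37**, 2502-2522.
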